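\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ate}{\bar{\tau}}
\newcommand{\est}{\widehat{\tau}}
\newcommand{\Vw}{V_{\mathrm{weak}}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\newcommand{\tod}{\xrightarrow{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{Design Stability by Coupling:\\ A Short Proof of the Central Limit Theorem, and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the asymptotic normality of the inverse propensity weighted (IPW) and augmented IPW (AIPW) estimators in sequentially adaptive experiments on a fixed population. Sengupta, Khamaru, Ghosh and Dasgupta~\cite{SKGD} state a central limit theorem for both estimators under either \emph{strong} or \emph{weak design stability}. For strongly stable designs we prove their theorem, with no added hypothesis, by running the adaptive experiment and a Bernoulli trial on the same uniform random variables. One mean-square inequality then reduces both estimators to sums of independent terms, and no martingale limit theorem is needed. For weakly stable designs we show that the theorem is false as stated: the limit need not be normal, and the stated variance can be wrong for Efron's biased coin. We prove the weak case under one further condition, and show that this condition is necessary in a precise sense for designs that ignore the outcomes. Wei's and Efron's designs serve as illustrations.
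\end{abstract}

\section{Introduction}

In an adaptive experiment, the chance that a unit is treated depends on what happened to earlier units. Confidence intervals for the average treatment effect must therefore rest on a central limit theorem for dependent data. Sengupta et al.~\cite[Theorems 1 and 4]{SKGD} state such a theorem for the IPW and AIPW estimators with fixed potential outcomes. They assume either that the assignment probabilities converge (strong stability) or that averages of their reciprocals do (weak stability). In the strong case their proof uses the martingale central limit theorem, a proxy for the AIPW estimator, and six supplementary lemmas.

This paper makes three contributions. First, we give one short proof of the strong case for both estimators. If $K_i=\mathbf 1\{U_i\le p_i\}$ with $U_i$ uniform, then replacing $p_i$ by its limit $p^\star$ changes the $i$th assignment with probability $\E|p_i-p^\star|$. The resulting changes in the estimator are orthogonal, so their total is negligible. What remains is a sum of independent bounded variables. The complete argument is in Section~\ref{sec:mainproof}, and the only distributional limit theorem it quotes is L\'evy's continuity theorem.

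Second, we show that the weak case cannot be proved as stated, because it is false. Third, we repair it. The stated limit holds if the fluctuations of the inverse probabilities are asymptotically uncorrelated with the squared outcomes. This condition has a converse, and it holds for almost every population drawn i.i.d. For Efron's design we determine exactly which populations obey the stated limit.

Section~\ref{sec:related} discusses earlier proofs, and Section~\ref{sec:problem} fixes notation. Section~\ref{sec:results} states the theorems, Section~\ref{sec:applications} applies them to two classical designs, and Section~\ref{sec:discussion} concludes. The proofs follow the references.

\section{Related work}\label{sec:related}

Comparing a dependent design with an independent one is an old idea. H\'ajek~\cite{Hajek} proved the central limit theorem for simple random sampling by coupling it with Bernoulli sampling and bounding the mean-square difference. Our main proof carries his method over to sequential assignment. For adaptive experiments with i.i.d.\ units, Melfi and Page~\cite{MP} transfer limit results from non-adaptive sampling. Li and Owen~\cite{LO} couple a batched experiment with its non-adaptive limit. Kato et al.~\cite{Kato} compare the mean squared error of an adaptive AIPW estimator with that of an oracle, through a bound similar in form to our~\eqref{eq:bound}.

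With fixed potential outcomes, the proofs known to us go through the martingale central limit theorem~\cite{Brown,HH}. Besides~\cite{SKGD}, these include Chen et al.~\cite{Chen} and Li and Zhao~\cite{LZ}. The latter is the closest work, and gives the most direct earlier route that we know. Li and Zhao apply Brown's theorem to both estimators without a proxy, after checking a Lindeberg condition and the concentration of the random conditional variance~\cite[Theorems 2 and 4, Propositions 1 and 3]{LZ}. Their setting is more general than ours. Under strong stability, our proof removes Brown's theorem and both of these checks.

The sufficient condition in our Theorem~\ref{thm:weak}(a) is the usual variance convergence condition, as in~\cite{LZ}. Its proof is the classical characteristic function argument~\cite{Brown,HH} specialized to bounded increments, and we claim no novelty for either. It is also known that parity matters in Efron's design~\cite{Efron,LD}. We are not aware of an earlier report that the weak case of~\cite{SKGD} fails.

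\section{Problem Description}\label{sec:problem}

Unit $i\ge1$ has fixed potential outcomes $\bY_i=(Y_i(0),Y_i(1))$. Put $\overline Y_N(\ell)=N^{-1}\sum_{i\le N}Y_i(\ell)$. The target is $\ate=\overline Y_N(1)-\overline Y_N(0)$. Unit $i$ receives an assignment $K_i\in\{0,1\}$ and reveals $Y_i=Y_i(K_i)$. The design specifies
\[
p_i=\Prob(K_i=1\mid K_1,Y_1,\dots,K_{i-1},Y_{i-1})
\]
as an arbitrary measurable function of the past. Once the population is fixed, $p_i$ is a function of $K_1,\dots,K_{i-1}$.

Both estimators have the form
\begin{equation}\label{eq:est}
\est=\frac1N\sum_{i=1}^N\left\{\frac{K_i(Y_i-c_i(1))}{p_i}+c_i(1)-\frac{(1-K_i)(Y_i-c_i(0))}{1-p_i}-c_i(0)\right\},
\end{equation}
where the prediction $c_i=(c_i(0),c_i(1))$ is computed from the past. The estimator $\est_{\mathrm{IPW}}$ takes $c_i=0$. The estimator $\est_{\mathrm{AIPW}}$ takes $c_1=0$ and, for $n\ge1$,
\[
c_{n+1}(0)=\frac1n\sum_{j=1}^n\frac{(1-K_j)Y_j}{1-p_j},\qquad
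c_{n+1}(1)=\frac1n\sum_{j=1}^n\frac{K_jY_j}{p_j}.
\]
A different bounded choice of the first few predictions changes $\sqrt N\,\est$ by $O(N^{-1/2})$, so the initialization does not matter.

\section{Main Results}\label{sec:results}

The definitions and assumptions below are those of~\cite{SKGD}. That paper also requires $m_\ell^2>0$ and $\sigma_\ell^2>0$, which we do not need. We read $\Nor(0,0)$ as the point mass at zero.

\begin{definition}[Strong design stability]
A design is strongly stable if $p_i\toP p^\star$ for a constant $p^\star\in(0,1)$.
\end{definition}

\begin{definition}[Weak design stability]
A design is weakly stable if, for constants $p_1^\star,p_2^\star\in(0,1)$,
\[
\frac1N\sum_{i=1}^N\frac1{p_i}\toP\frac1{p_1^\star},\qquad
\frac1N\sum_{i=1}^N\frac1{1-p_i}\toP\frac1{1-p_2^\star}.
\]
\end{definition}

\subsection{The IPW estimator}

\begin{assumption}\label{as:ipw}
For some constants $\delta>0$ and $M<\infty$:
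\begin{enumerate}[label=(\alph*),nosep]
\item $\delta\le p_i\le1-\delta$ for all $i$;
\item $|Y_i(\ell)|\le M$ for all $i$ and $\ell$;
\item the averages over $i\le N$ of $Y_i(0)^2$, $Y_i(1)^2$ and $Y_i(0)Y_i(1)$ converge, to $m_0^2$, $m_1^2$ and $m_{01}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Strong case of {\cite[Theorem 1]{SKGD}}]\label{thm:ipw}
Under Assumption~\ref{as:ipw} and strong stability,
\[
\sqrt N(\est_{\mathrm{IPW}}-\ate)\tod
\Nor\Big(0,\ m_0^2\frac{p^\star}{1-p^\star}+m_1^2\frac{1-p^\star}{p^\star}+2m_{01}\Big).
\]
\end{theorem}

\subsection{The AIPW-type estimator}

\begin{assumption}\label{as:aipw}
Parts (a) and (b) of Assumption~\ref{as:ipw} hold, and
\begin{enumerate}[label=(\alph*),start=3,nosep]
\item $\overline Y_N(\ell)\to\overline Y_\ell$ for $\ell=0,1$, and the two variances and the covariance of $\bY_1,\dots,\bY_N$ (with divisor $N$) converge, to $\sigma_0^2$, $\sigma_1^2$ and $\sigma_{01}$.
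\end{enumerate}
\end{assumption}

\begin{theorem}[Strong case of {\cite[Theorem 4]{SKGD}}]\label{thm:aipw}
Under Assumption~\ref{as:aipw} and strong stability,
\[
\sqrt N(\est_{\mathrm{AIPW}}-\ate)\tod
\Nor\Big(0,\ \sigma_0^2\frac{p^\star}{1-p^\star}+\sigma_1^2\frac{1-p^\star}{p^\star}+2\sigma_{01}\Big).
\]
\end{theorem}

From now on $\est$ denotes either estimator, under its own assumption, with the following notation:
\[
\begin{array}{lll}
\text{IPW:} & c=(0,0), & (s_0^2,s_1^2,s_{01})=(m_0^2,m_1^2,m_{01}),\\[2pt]
\text{AIPW:} & c=(\overline Y_0,\overline Y_1), & (s_0^2,s_1^2,s_{01})=(\sigma_0^2,\sigma_1^2,\sigma_{01}).
\end{array}
\]
Put $y_i=\bY_i-c$. These vectors are non-random, and in both cases part (c) gives
\begin{equation}\label{eq:moments}
\frac1N\sum_{i=1}^N\big(y_i(0)^2,\ y_i(1)^2,\ y_i(0)y_i(1)\big)\to(s_0^2,s_1^2,s_{01}).
\end{equation}

\begin{remark}
Section~\ref{sec:mainproof} proves Theorems~\ref{thm:ipw} and~\ref{thm:aipw} together. It constructs a normalized sum $T_N$ of independent bounded variables such that, for every $N$,
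\begin{equation}\label{eq:bound}
\E\big(\sqrt N(\est-\ate)-T_N\big)^2\le\frac{C}{N}\sum_{i=1}^N\big(\E|p_i-p^\star|+\E\|c_i-c\|^2\big),
\end{equation}
where $C$ depends only on $\delta$ and $M$. The last term is controlled uniformly over designs. The proof therefore also covers arrays $p_{i,N}$ with $N^{-1}\sum_{i\le N}\E|p_{i,N}-p^\star|\to0$.
\end{remark}

\subsection{Weakly stable designs}

Under weak stability, Theorems 1 and 4 of~\cite{SKGD} assert that
\begin{equation}\label{eq:claim}
\sqrt N(\est-\ate)\tod\Nor(0,\Vw),\qquad
\Vw=s_0^2\frac{p_2^\star}{1-p_2^\star}+s_1^2\frac{1-p_1^\star}{p_1^\star}+2s_{01}.
\end{equation}
Their argument relies on Lemma 10 of their supplement, which says that for bounded sequences the Ces\`aro limit of $a_ib_i$ is the product of the Ces\`aro limits of $a_i$ and $b_i$. This fails for $a_i=b_i=(-1)^i$. The conclusion~\eqref{eq:claim} fails as well, and no other variance formula can restore it.

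\begin{theorem}\label{thm:counter}
Let $Y_i(0)=Y_i(1)=\cos(\pi i/2)$. Let $p_1=1/2$, and for $i\ge2$ let $p_i=1/2$ if $i+K_1$ is even and $p_i=1/4$ otherwise. Then Assumptions~\ref{as:ipw} and~\ref{as:aipw} hold, the design is weakly stable, and $\Vw=7/3$. For both estimators, however, $\sqrt N(\est-\ate)$ converges in distribution to the non-normal mixture $\frac12\Nor(0,2)+\frac12\Nor(0,8/3)$.
\end{theorem}

The term missing from $\Vw$ is
\[
\Delta_N=\frac1N\sum_{i=1}^N\left\{y_i(1)^2\Big(\frac1{p_i}-\frac1{p_1^\star}\Big)+y_i(0)^2\Big(\frac1{1-p_i}-\frac1{1-p_2^\star}\Big)\right\}.
\]

\begin{theorem}\label{thm:weak}
Consider either estimator, under its assumption and weak stability.
\begin{enumerate}[label=(\alph*)]
\item If $\Delta_N\toP d$ for a constant $d$, then $\sqrt N(\est-\ate)\tod\Nor(0,\Vw+d)$. The same is true along subsequences. In particular, \eqref{eq:claim} holds if $\Delta_N\toP0$.
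\item Suppose that the design looks only at past assignments. If \eqref{eq:claim} holds for every bounded population with the given limits in part (c) of the assumption, then $\Delta_N\toP0$ for every such population.
\item Fix the design rule, draw the $\bY_i$ independently from one bounded distribution, and then hold them fixed. For almost every draw, weak stability implies $\Delta_N\toP0$, and hence~\eqref{eq:claim}.
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{sec:counterproof} and~\ref{sec:weakproof}. Part (c) explains why the simulations of~\cite{SKGD}, which generate their populations in this way, do not reveal the error.

\section{Some illustrative applications}\label{sec:applications}

Both designs below react to the imbalance $D_n=\sum_{i\le n}(2K_i-1)$, with $D_0=0$ and $p_1=1/2$.

\subsection{Wei's Adaptive Coin Design}

Wei's design~\cite{Wei}, clipped as in~\cite{SKGD}, sets $p_{n+1}=f(D_n/n)$. Here $f:[-1,1]\to[\delta,1-\delta]$ is non-increasing and continuous at $0$, with $f(0)=1/2$. The following fact is known~\cite{Wei,SKGD}, and Section~\ref{sec:weiproof} includes a short proof.

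\begin{lemma}\label{lem:wei}
Wei's design is strongly stable with $p^\star=1/2$.
\end{lemma}

Theorems~\ref{thm:ipw} and~\ref{thm:aipw} thus give the limit $\Nor(0,s_0^2+s_1^2+2s_{01})$, as stated in~\cite{SKGD}.

\subsection{Efron's Biased Coin Design}

Fix $\eta\in(1/2,1)$. Efron's design~\cite{Efron} sets $p_i$ equal to $\eta$, $1/2$ or $1-\eta$ according as $D_{i-1}$ is negative, zero or positive. A tie can precede only an odd-numbered unit, so odd and even units are weighted differently. Define
\[
\gamma=\frac{(2\eta-1)^3}{4\eta^2(1-\eta)},\qquad
w=\frac1{2\eta(1-\eta)}-\gamma,\qquad
A_N=\frac1N\sum_{i=1}^N(-1)^i\big(y_i(0)^2+y_i(1)^2\big).
\]

\begin{lemma}\label{lem:efron}
Efron's design is weakly stable with $1/p_1^\star=1/(1-p_2^\star)=w$. Moreover, $\Delta_N-\gamma A_N\toP0$.
\end{lemma}

The first assertion agrees with~\cite[Lemma 2]{SKGD}, and both are proved in Section~\ref{sec:efronproof}. By Theorem~\ref{thm:weak}(a), along any subsequence on which $A_N\to A$,
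\[
\sqrt N(\est-\ate)\tod\Nor(0,\Vw+\gamma A).
\]
Since $A_N$ is bounded and $\gamma>0$, \emph{the limit~\eqref{eq:claim} holds for Efron's design if and only if $A_N\to0$.}

For example, if $Y_i(0)=Y_i(1)=\cos(\pi i/2)$, then $A_N\to1$ and $\Vw=w$. At $\eta=3/4$ the limiting variance is $8/3$, whereas $\Vw=22/9$.

\begin{remark}
The error affects coverage. The weak-stability IPW variance estimator of~\cite{SKGD} equals $(w-1)(\widetilde m_0^2+\widetilde m_1^2)+2\widetilde m_0\widetilde m_1$, where $\widetilde m_\ell^2=\frac2N\sum_{i\le N}\mathbf 1\{K_i=\ell\}Y_i^2$. In the example it is at most $w(\widetilde m_0^2+\widetilde m_1^2)$, which tends to $w$. The nominal $1-\alpha$ interval therefore has asymptotic coverage at most $2\Phi\big(z_{1-\alpha/2}\sqrt{w/(w+\gamma)}\big)-1$. For $\eta=0.9$ and $\alpha=0.05$ this is about $0.90$.
\end{remark}

\section{Discussion}\label{sec:discussion}

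To first order, a strongly stable experiment is a Bernoulli trial, and the AIPW estimator is the IPW estimator applied to centered outcomes. Both facts come from one inequality, and together they give the central limit theorem. Weak stability controls the average weight but not which units receive the large weights. Users of a weakly stable design must therefore also control the relation between the weights and the outcomes, or use variance estimators that retain the individual weights, such as those of~\cite{LZ} under the conditions given there.

\begin{thebibliography}{99}
\bibitem{SKGD} S. Sengupta, K. Khamaru, S. Ghosh and T. Dasgupta. Design stability in adaptive experiments: implications for treatment effect estimation. arXiv:2510.22351, 2025. Numbering follows the version dated April 2026.
\bibitem{Hajek} J. H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5 (1960), 361--374.
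\bibitem{MP} V. F. Melfi and C. Page. Estimation after adaptive allocation. \emph{J. Statist. Plann. Inference} 87 (2000), 353--363.
\bibitem{LO} H. H. Li and A. B. Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297, 2023.
\bibitem{Kato} M. Kato, T. Ishihara, J. Honda and Y. Narita. Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308, 2020.
\bibitem{Brown} B. M. Brown. Martingale central limit theorems. \emph{Ann. Math. Statist.} 42 (1971), 59--66.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Chen} F. Chen, S. Ge, J. Qian and C. Harshaw. Sigmoid-FTRL: design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905, 2025.
\bibitem{LZ} X. Li and A. Zhao. Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998, 2026.
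\bibitem{Efron} B. Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika} 58 (1971), 403--417.
\bibitem{LD} C. Li and M.-Y. Deng. Sharp variance bounds for windows and capped weights in Efron's biased coin design. arXiv:2612.43321.
\bibitem{Wei} L. J. Wei. The adaptive biased coin design for sequential experiments. \emph{Ann. Statist.} 6 (1978), 92--100.
\bibitem{Norris} J. R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proofs of Theorems}

\subsection{Proof of Theorems~\ref{thm:ipw} and~\ref{thm:aipw} (CLT for both estimators)}\label{sec:mainproof}

\noindent\underline{\textbf{Common coins.}}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put $\G_i=\sigma(U_1,\dots,U_i)$. Setting $K_i=\mathbf 1\{U_i\le p_i\}$ recursively produces the given design. For $q\in(0,1)$ and $r=(r(0),r(1))$, define
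\[
h(u;q,r)=\big(\mathbf 1\{u\le q\}-q\big)\Big(\frac{r(1)}{q}+\frac{r(0)}{1-q}\Big).
\]
As a function of a uniform $u$, it has mean zero and variance
\[
v(q,r)=r(0)^2\frac{q}{1-q}+r(1)^2\frac{1-q}{q}+2r(0)r(1).
\]
Subtracting $Y_i(1)-Y_i(0)$ from the $i$th term of~\eqref{eq:est} gives the identity on the left below. We compare it with the sum defined on the right:
\[
\sqrt N(\est-\ate)=\frac1{\sqrt N}\sum_{i=1}^Nh(U_i;p_i,\bY_i-c_i),\qquad
T_N=\frac1{\sqrt N}\sum_{i=1}^Nh(U_i;p^\star,y_i).
\]
Every pair $(q,r)$ appearing here lies in the box $\Theta=[\delta,1-\delta]\times[-2M/\delta,2M/\delta]^2$, on which $h$ is bounded.

\medskip
\noindent\underline{\textbf{The inequality.}}
If $(q_i,r_i)$ and $(q_i',r_i')$ are $\G_{i-1}$-measurable with values in $\Theta$, then
\begin{equation}\label{eq:key}
\E\Big(\frac1{\sqrt N}\sum_{i=1}^N\big\{h(U_i;q_i,r_i)-h(U_i;q_i',r_i')\big\}\Big)^2
\le\frac CN\sum_{i=1}^N\E\big(|q_i-q_i'|+\|r_i-r_i'\|^2\big),
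\end{equation}
with $C=C(\delta,M)$. Indeed, the $i$th summand has mean zero given $\G_{i-1}$, so the cross terms vanish. To bound its mean square, condition on $\G_{i-1}$. With probability $|q_i-q_i'|$ the two indicators disagree, and then we use that $h$ is bounded. Otherwise they share a value $k\in\{0,1\}$. The smooth function $(k-q)\{r(1)/q+r(0)/(1-q)\}$ is Lipschitz on $\Theta$, so the squared summand is then at most a constant times $|q_i-q_i'|^2+\|r_i-r_i'\|^2$. Since $|q_i-q_i'|\le1$, this proves~\eqref{eq:key}, and~\eqref{eq:bound} is a special case.

\medskip
\noindent\underline{\textbf{The right side of~\eqref{eq:bound} vanishes.}}
Strong stability and boundedness give $\E|p_i-p^\star|\to0$. We also have
\begin{equation}\label{eq:pred}
\E\|c_i-c\|^2\to0,
\end{equation}
with no stability assumption. For IPW this is trivial. For AIPW,
\[
c_{n+1}(1)-\overline Y_n(1)=\frac1n\sum_{j=1}^n\frac{(K_j-p_j)Y_j(1)}{p_j}
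\]
is an average of orthogonal terms bounded by $M/\delta$, so its mean square is at most $M^2/(\delta^2n)$. The control arm is the same, and $\overline Y_n(\ell)\to c(\ell)$, which proves~\eqref{eq:pred}. Thus the right side of~\eqref{eq:bound} is the average of a sequence tending to zero, and $\sqrt N(\est-\ate)-T_N\to0$ in $L^2$.

\medskip
\noindent\underline{\textbf{The independent sum.}}
Since $p^\star$ and $y_j$ are non-random, the terms of $T_N$ are independent, centered and bounded. By~\eqref{eq:moments}, their average variance $N^{-1}\sum_{j\le N}v(p^\star,y_j)$ tends to the variance $V$ displayed in the theorem. Hence, for each real $t$,
\[
\E e^{\ii tT_N}=\prod_{j=1}^N\Big(1-\frac{t^2v(p^\star,y_j)}{2N}+O(N^{-3/2})\Big)\to e^{-t^2V/2},
\]
where the error terms are uniform in $j$. By L\'evy's continuity theorem $T_N\tod\Nor(0,V)$, and so $\sqrt N(\est-\ate)\tod\Nor(0,V)$. \qed

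\subsection{Proof of Theorem~\ref{thm:counter} (Failure under weak stability)}\label{sec:counterproof}

We first record a reduction that needs no stability. Apply~\eqref{eq:key} with $q_i=q_i'=p_i$, $r_i=\bY_i-c_i$ and $r_i'=y_i$. By~\eqref{eq:pred},
\begin{equation}\label{eq:reduce}
\sqrt N(\est-\ate)-W_N\to0\ \text{ in }L^2,\qquad\text{where}\quad
W_N=\frac1{\sqrt N}\sum_{i=1}^NX_i,\quad X_i=h(U_i;p_i,y_i).
\end{equation}

In the example the outcomes are $0,-1,0,1,\dots$. Both assumptions hold, with $c=0$ and $s_0^2=s_1^2=s_{01}=1/2$. For either value of $K_1$, the averages of $1/p_i$ and $1/(1-p_i)$ tend to $3$ and $5/3$. The design is thus weakly stable with $p_1^\star=1/3$ and $p_2^\star=2/5$, which gives $\Vw=7/3$.

Given $K_1$, the $X_i$ are independent, centered and bounded. They vanish for odd $i$. For even $i$ their variance is $1/\{p_i(1-p_i)\}$, which is $4$ if $K_1=0$ and $16/3$ if $K_1=1$. As in the last step of Section~\ref{sec:mainproof}, the conditional law of $W_N$ tends to $\Nor(0,2)$ or $\Nor(0,8/3)$, respectively. With~\eqref{eq:reduce}, this gives the stated mixture. Its variance is $7/3$ and its fourth moment is $50/3\ne3(7/3)^2$, so it is not normal. \qed

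\subsection{Proof of Theorem~\ref{thm:weak} (Corrected CLT under weak stability)}\label{sec:weakproof}

By~\eqref{eq:reduce} it suffices to study $W_N$. Put $v_j=v(p_j,y_j)=\E[X_j^2\mid\G_{j-1}]$ and $V_N=N^{-1}\sum_{j\le N}v_j$. These are uniformly bounded. Since $v(q,r)=r(1)^2/q+r(0)^2/(1-q)-(r(1)-r(0))^2$, equation~\eqref{eq:moments} gives
\begin{equation}\label{eq:VN}
V_N=\Vw+\Delta_N+o(1).
\end{equation}

\noindent\underline{\textbf{Part (a).}}
Fix $t$, and for $0\le k\le N$ put
\[
Z_k=\exp\sum_{j=1}^k\Big(\frac{\ii tX_j}{\sqrt N}+\frac{t^2v_j}{2N}\Big).
\]
These variables are bounded uniformly in $k$ and $N$. Taylor's formula gives, with a uniform error term,
\[
\E[Z_k\mid\G_{k-1}]=Z_{k-1}\,e^{t^2v_k/(2N)}\Big(1-\frac{t^2v_k}{2N}+O(N^{-3/2})\Big)=Z_{k-1}+O(N^{-3/2}).
\]
Taking expectations and summing over $k$, we get
\[
\E\big[e^{\ii tW_N}e^{t^2V_N/2}\big]=\E Z_N=1+O(N^{-1/2}).
\]
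Along any subsequence on which $\Delta_N\toP d$, \eqref{eq:VN} and boundedness give $e^{t^2V_N/2}\to e^{t^2(\Vw+d)/2}$ in $L^1$. Hence $\E e^{\ii tW_N}\to e^{-t^2(\Vw+d)/2}$ along it, as required.

\medskip
\noindent\underline{\textbf{Part (b).}}
Fix one of the populations. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, independent of the $U_j$, and consider the bounded population $c+\varepsilon_jy_j$. By the strong law of large numbers, $N^{-1}\sum_{j\le N}\varepsilon_jy_j\to0$ almost surely. So for almost every sign sequence the new population has the same limits in part (c) of the assumption as the old one.

The $p_j$ are unchanged because the design ignores outcomes, and $X_j$ becomes $\varepsilon_jX_j$ because $h$ is linear in $r$. The hypothesis and~\eqref{eq:reduce} therefore give $N^{-1/2}\sum_{j\le N}\varepsilon_jX_j\tod\Nor(0,\Vw)$ for almost every sign sequence. Averaging the characteristic functions over the signs yields
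\[
\E\prod_{j=1}^N\cos\big(tX_j/\sqrt N\big)\to e^{-t^2\Vw/2}.
\]
The product equals $\exp\{-t^2\sum_{j\le N}X_j^2/(2N)\}+O(1/N)$. Also $N^{-1}\sum_{j\le N}X_j^2-V_N\to0$ in $L^2$, since the bounded terms $X_j^2-v_j$ are orthogonal. Thus $\E e^{-\lambda V_N}\to e^{-\lambda\Vw}$ for every $\lambda>0$. The cases $\lambda=1,2$ give $\E(e^{-V_N}-e^{-\Vw})^2\to0$. Hence $V_N\toP\Vw$, and $\Delta_N\toP0$ by~\eqref{eq:VN}.

\medskip
\noindent\underline{\textbf{Part (c).}}
By the strong law, $c$ is almost surely equal to the constant $0$ (IPW) or $\E\bY_1$ (AIPW), and $s_1^2=\E y_1(1)^2$. Under the joint law of outcomes and coins, $p_i$ is a function of $(\bY_j,U_j)_{j<i}$, of which $\bY_i$ is independent. So the variables $(y_i(1)^2-s_1^2)/p_i$ are bounded martingale differences. Their averages tend to zero almost surely, by the Azuma--Hoeffding inequality and the Borel--Cantelli lemma.

By Fubini's theorem, the same convergence holds almost surely in the coins for almost every fixed population. For such a population, weak stability gives $N^{-1}\sum_{i\le N}y_i(1)^2/p_i\toP s_1^2/p_1^\star$. With~\eqref{eq:moments}, this shows that the treatment part of $\Delta_N$ tends to zero in probability. The control part is the same. \qed

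\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:wei}}\label{sec:weiproof}

Monotonicity of $f$ gives $D_n(2p_{n+1}-1)\le0$, so
\[
\E D_{n+1}^2=\E D_n^2+2\E\big[D_n(2p_{n+1}-1)\big]+1\le\E D_n^2+1.
\]
Hence $\E(D_n/n)^2\le1/n$, and $p_{n+1}\toP1/2$ by continuity of $f$ at $0$. \qed

\subsection{Proof of Lemma~\ref{lem:efron}}\label{sec:efronproof}

The Markov chain $(D_n)$ on $\mathbb Z$ is irreducible with period two. Detailed balance verifies that its stationary distribution is
\[
\pi(0)=\frac{2\eta-1}{2\eta},\qquad
\pi(\pm n)=\frac{\pi(0)}{2\eta}\Big(\frac{1-\eta}{\eta}\Big)^{n-1}\quad(n\ge1).
\]
We use the convergence theorem for periodic positive recurrent chains~\cite[Section 1.8]{Norris}. Here it says that, from any starting state $x$, the total variation distance between the law of $D_k$ and the measure $2\pi$ restricted to integers of the parity of $x+k$ tends to zero.

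Under $2\pi$ on the odd integers, the next assignment probability $p$ is $\eta$ or $1-\eta$ with equal chances. The means of $1/p$ and $1/(1-p)$ are then both $1/\{2\eta(1-\eta)\}=w+\gamma$. Under $2\pi$ on the even integers, $p=1/2$ with probability $(2\eta-1)/\eta$, and otherwise $p$ is $\eta$ or $1-\eta$ with equal chances. Both means are then
\[
\frac{2(2\eta-1)}{\eta}+\frac1{2\eta^2}=w-\gamma.
\]

Let $g_i=1/p_i-w-(-1)^i\gamma$. Since $D_{i-1}$ has the parity of $i-1$, we can write $g_i=g(D_{i-1})$ for one bounded function $g$, which has $\pi$-mean zero on each parity class. So $\varphi_k(x)=\E[g(D_k)\mid D_0=x]$ tends to zero for each $x$. Stationarity gives $\pi(0)\Prob(D_n=x)\le\pi(x)$ for all $n$. By the Markov property and dominated convergence,
\[
\sup_i\big|\E[g_ig_{i+k}]\big|\le\frac{\|g\|_\infty}{\pi(0)}\sum_x\pi(x)|\varphi_k(x)|\to0\qquad(k\to\infty).
\]
Expanding the square now shows that $N^{-1}\sum_{i\le N}b_ig_i\to0$ in $L^2$ for every bounded non-random sequence $(b_i)$. The same holds with $1/(1-p_i)$ in place of $1/p_i$.

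Taking $b_i=1$ proves weak stability with the stated limits. Taking $b_i=y_i(1)^2$ in the first version and $b_i=y_i(0)^2$ in the second, and adding, gives $\Delta_N-\gamma A_N\toP0$. \qed

\end{document}
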